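# A Short Proof That Vertex Capacitated In-Tree Packing Is Strongly NP-Hard on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract** The vertex capacitated arborescence packing problem asks how many rooted spanning in-trees fit within given vertex capacities. Imahori, Miyamoto, Hashimoto, Sasaki and Yagiura showed that it is NP-hard even for complete graphs on a line, where each edge charges its length to its tail and nothing to its head. Their proof passes through an auxiliary partition problem. We prove their theorem by one short reduction from bin packing. The reduction also gives strong NP-hardness of this case, which their paper leaves open.

## 1 Introduction

This note concerns the *vertex capacitated arborescence packing problem* without head consumptions. An instance has a digraph $G=(V,E)$, a root $r\in V$, tail consumptions $t:E\to\mathbb{R}_+$ and capacities $b:V\to\mathbb{R}_+$. An *arborescence* is the edge set of a spanning tree directed toward $r$. A *packing of size $n$* is a list $A_1,\dots,A_n$ of arborescences, with repetitions allowed, such that

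$$\sum_{i=1}^{n}\ \sum_{(v,v')\in A_i} t(v,v')\le b(v)\qquad\text{for all } v\in V.$$

The model of Imahori et al. [5] also lets an edge consume capacity at its head. Hardness without such consumptions implies hardness with them.

The main theorem of [5], Theorem 3 there, states that the problem is NP-hard when $G$ is complete and $t$ is the $L^k$ distance, even in dimension one. We obtain the following for complete graphs on a line, without head consumptions:

- tail consumption equal to the distance: strongly NP-hard (Theorem 1);
- tail consumption equal to a fixed positive rational power of the distance: strongly NP-hard (Theorem 2).

The first result contains Theorem 3 of [5]. It also contains Theorem 2 of [5], the strong NP-hardness on general graphs, which has a separate reduction there.

Problems of this kind model the lifetime of a battery-powered wireless network; see Calinescu et al. [1] and Nutov and Segal [6] for approximation algorithms. The closest earlier argument is the one in [5], and three ideas are taken from it: each item corresponds to one arborescence, the bins are vertices at the origin, and increasing gaps make the left neighbor of a vertex its cheapest choice. Bin packing is also the starting point of the reduction for general graphs in [5].

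On the line, [5] uses the input numbers themselves as coordinates, so these numbers must have increasing differences. This requires a hardness lemma for a special partition problem, whose reduction is not written out there. The proof then adds a distant root and determines the shape of every arborescence in a feasible packing. Here we put a vertex at *every* possible item size on a slightly stretched grid, and record the items in the capacities. The gaps then increase automatically, and the auxiliary problem, the distant root and the classification of arborescences are no longer needed. The only outside result used is the strong NP-completeness of bin packing.

A later report [4] by the same authors and Kobayashi treats the same problem. I was unable to consult its proofs, so the comparison above is with [5]. The subsequent account [7] describes the distance-dependent case as NP-hard.

Section 2 contains the whole proof of the main theorem. Section 3 is a supplement on powers of the distance.

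## 2 Packing Arborescences (on a Line)

We start from the following standard problem.

**Definition 1 (Bin Packing)** *Given integers $1\le a_1\le\dots\le a_n\le B$ and $1\le m\le n$, decide whether the items $1,\dots,n$ can be assigned to $m$ bins so that the sizes $a_i$ in each bin sum to at most $B$.*

Bin packing is strongly NP-complete, that is, NP-complete even when all numbers are written in unary [3, Problem SR1].

**Theorem 1** *Fix $d\ge1$ and $k\in\{1,2,\dots,\infty\}$. It is strongly NP-hard to decide, given $n$ and an instance without head consumptions, whether there is a packing of size $n$, even if the graph is complete, its vertices lie on a line in $\mathbb{R}^d$, and each tail consumption is the $L^k$ distance between the ends of the edge.*

**Proof:** All vertices will lie on the first coordinate axis. On this axis every $L^k$ distance is the ordinary distance, so we work in $\mathbb{R}$.

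Given a bin packing instance, put

$$K:=B^2+n,\qquad x_0:=0,\qquad x_j:=x_{j-1}+K+j\quad(1\le j\le B).$$

Then

$$Kj\le x_j\le (K+B)j. \tag{1}$$

Place a set $W=\{w_1,\dots,w_m\}$ of *bin vertices* at $0$, and place a vertex $u_j$ at $x_j$ for $1\le j\le B$. The root is $u_B$, with capacity $0$. Let $c_j$ be the number of items of size at most $j$, and set

$$b(w):=(K+B)B\quad(w\in W),\qquad b(u_j):=n(K+j)+c_j\quad(1\le j<B).$$

There are $m+B$ vertices, and all numbers are integers bounded by a polynomial in $n$ and $B$. It therefore suffices to show that the items fit into the bins if and only if there is a packing of size $n$.

*Suppose that the items fit.* For an item $i$ in bin $\ell$, form an arborescence $A_i$ as follows (Figure 1):

- $w_\ell$ points to $u_{a_i}$, and the other bin vertices point to $w_\ell$;
- $u_j$ points to $u_{j-1}$ for $1\le j<a_i$, where $u_0$ means $w_1$;
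- $u_j$ points to $u_{j+1}$ for $a_i\le j<B$.

```
        +-----------------------+
        |                       v
w2 ---> w1 <--- u1 <--- u2      u3 ---> u4 ---> u5 (root)
```

Figure 1: The arborescence for an item of size 3 in bin 1 ($B=5$, $m=2$)

The vertex $u_j$ pays $K+j+1$ in $c_j$ of the arborescences and $K+j$ in the others, which totals $b(u_j)$. The vertex $w_\ell$ pays $x_{a_i}\le(K+B)a_i$ for each item $i$ in bin $\ell$ and nothing else, which totals at most $b(w_\ell)$. So $A_1,\dots,A_n$ is a packing.

*Conversely, let $A_1,\dots,A_n$ be a packing.* For $1\le j<B$, every edge leaving $u_j$ has length at least $K+j$. After paying this minimum $n$ times, $u_j$ has only $c_j<K$ units to spare. The edge $(u_j,u_{j+1})$ takes one spare unit, and an edge going farther right would take more than $K$. Hence:

$(*)$ *The only rightward edge that $u_j$ can use is $(u_j,u_{j+1})$, and it is used at most $c_j$ times.*

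Each $A_i$ has an edge leaving $W$. Let $p_i$ be the largest index such that $A_i$ has an edge from $W$ to $u_{p_i}$, and renumber the arborescences so that $p_1\le\dots\le p_n$.

We claim that $p_i\ge a_i$ for all $i$. Suppose instead that $j:=p_i<a_i$. Then $j<B$ and $c_j<i$. Each of $A_1,\dots,A_i$ has an edge leaving $W\cup\{u_1,\dots,u_j\}$, because the root is outside this set. That edge does not start in $W$, since $p_1,\dots,p_i\le j$. By $(*)$ it is $(u_j,u_{j+1})$. This edge is thus used at least $i>c_j$ times, contradicting $(*)$.

Now assign item $i$ to a bin whose vertex points to $u_{p_i}$ in $A_i$. By the claim and (1), the set $I$ of items in any one bin satisfies

$$K\sum_{i\in I}a_i\ \le\ \sum_{i\in I}x_{p_i}\ \le\ (K+B)B\ <\ K(B+1).$$

The sizes are integers, so $\sum_{i\in I}a_i\le B$. □

As in [5], several vertices share the origin. To make all points distinct, take $K:=B^2+n+nm$, place $w_\ell$ at $1-\ell$, and set $b(w_\ell):=(K+B)B+nm$. In the first half of the proof, each bin vertex pays less than $m$ extra per arborescence, which the added capacity covers. The second half still applies, because an edge from $W$ to $u_p$ has length at least $x_p$ and $b(w_\ell)<K(B+1)$.

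## 3 Packing Arborescences (with Powers of the Distance)

NP-hardness for positive powers of the distance is announced without proof in [5]. For rational exponents, the same construction works on a finer grid.

**Theorem 2** *Fix a rational $\alpha>0$. Theorem 1 remains true when each tail consumption is the $\alpha$-th power of the distance. Here an instance is specified by integer coordinates and rational capacities, and hardness holds with all coordinates, numerators and denominators written in unary.*

**Proof:** Put

$$C:=8\lceil\alpha\rceil,\qquad q_i:=\lceil CB\,a_i^{1/\alpha}\rceil,\qquad N:=q_n,\qquad K:=C(BN+n).$$

Place $W$ at $0$ and $u_j$ at $x_j=x_{j-1}+K+j$ for $1\le j\le N$. The root is $u_N$, and now $c_j:=|\{i:q_i\le j\}|$. Write

$$Z:=(CBK)^\alpha,\qquad g_j:=K+j,\qquad \Delta_j:=(g_j+1)^\alpha-g_j^\alpha.$$

We need two estimates, both based on $e^y\le1+2y$ for $0\le y\le1$. The ratios $x_j/(Kj)$ and $q_i/(CBa_i^{1/\alpha})$ lie in $[1,1+1/(CB)]$, so

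$$Za_i\le x_{q_i}^\alpha\le e^{2\alpha/(CB)}Za_i\le\Bigl(1+\frac1{2B}\Bigr)Za_i. \tag{2}$$

Since $g_j\ge Cn$, we also have $\Delta_j\le 2\alpha g_j^\alpha/g_j$, and therefore

$$(n+1)\Delta_j\le\frac{\alpha}{2}\,g_j^\alpha\le(2g_j)^\alpha-g_j^\alpha. \tag{3}$$

Choose rational capacities for $w\in W$ and $1\le j<N$ with

$$\bigl(B+\tfrac12\bigr)Z\le b(w)<(B+1)Z,\qquad c_j\Delta_j\le b(u_j)-ng_j^\alpha<(c_j+1)\Delta_j.$$

All quantities above are polynomially bounded in $n$ and $B$. The allowed intervals have lengths $Z/2\ge1/2$ and $\Delta_j\ge\alpha/(g_j+1)$. Since $\alpha$ is a fixed rational, approximating the endpoints yields such capacities in polynomial time, with a polynomially bounded common denominator.

If the items fit, take the arborescences of Theorem 1 with $q_i$ and $N$ in place of $a_i$ and $B$. Then $u_j$ pays $ng_j^\alpha+c_j\Delta_j$, and by (2) each bin vertex pays at most $(B+\frac12)Z$. This is a packing of size $n$.

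Conversely, in any packing of size $n$, the vertex $u_j$ has less than $(c_j+1)\Delta_j$ to spare. A step to $u_{j+1}$ takes $\Delta_j$ of this. Any longer rightward edge has length above $2g_j$ and is excluded by (3). So $(*)$ holds, and the argument of Theorem 1 gives $p_i\ge q_i$. Assign the items as before. By (2), the set $I$ of items in any bin satisfies $Z\sum_{i\in I}a_i\le b(w)<(B+1)Z$, so the items fit. □

Both theorems contrast with the packing of edge-disjoint arborescences, which is governed by Edmonds' theorem [2] and is solvable in polynomial time.
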